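# A SHORT PROOF OF THE ASYMPTOTICS OF HIGHEST POSTERIOR MODEL SELECTION IN ORTHOGONAL DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Ishwaran, and Rao (2008) determined how a spike and slab posterior ranks linear regression models in large samples, for an orthogonal design with a fixed number of covariates and a fixed prior. We give a shorter proof. Each covariate contributes a ratio of two normal densities whose numerator tends to a positive constant, so the ranking can be read from the denominator. No model's marginal likelihood is evaluated and no shrinkage weight is expanded. The proof needs a consistent variance estimator and a root-$n$ consistent least squares estimator. Asymptotic normality is used only for limit laws. Local asymptotics and the null and full models are special cases, and the results for rescaled models follow from the same ratio.

## 1. INTRODUCTION

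Consider selecting variables in the linear regression model

$$Y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The number $K$ of covariates is fixed, and the nonrandom design matrix satisfies $X'X=nI$. Each set $\alpha\subseteq\{1,\dots,K\}$ defines a model $M_\alpha$ of size $K_\alpha=|\alpha|$, in which the coefficients outside $\alpha$ are zero. The highest posterior model $M_{\hat\alpha}$ is a model of largest posterior probability.

The main result of Dey, Ishwaran, and Rao (2008), hereafter DIR, is their Theorem 2. It shows that $M_{\hat\alpha}$ is consistent under a spike and slab hierarchy, and it describes how the incorrect models are ranked. They prove it by computing the marginal likelihood of each model and expanding the log posterior odds. We prove it from two observations about a single covariate.

### 1.1. Earlier Work

Our ingredients are classical. The product form of the posterior in orthogonal designs appears in Clyde, DeSimone, and Parmigiani (1996) and Chipman, Kolaczyk, and McCulloch (1997). Papaspiliopoulos and Rossell (2017) extend it to block designs, and Barbieri and Berger (2004) relate it to the median model. A ratio of two normal densities is the standard form of a one-variable Bayes factor, used for example by Wakefield (2009). That a smooth prior affects such a factor asymptotically only through its height goes back to Jeffreys (1961); see also Lindley (1957) and Aust, Pawel, and Wagenmakers (2026).

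Consistency is known in many other settings (Fernández, Ley, and Steel, 2001; Shang and Clayton, 2011). Huang, Wang, and Liang (2016, Sect. 3.1) argue one coordinate at a time in an orthogonal design, for a variational algorithm with known variance, using normal tail bounds. Our contribution is to use these familiar ideas to obtain all of the DIR theorem, including its rankings and limit probabilities, with almost no calculation.

### 1.2. Outline

Section 2 gives the hierarchy and the assumptions. Section 3 states the main theorem, and Section 4 treats rescaling. Section 5 compares the two proofs. Appendix A contains the proofs, and Appendix B verifies the assumptions under standard conditions.

We had access only to the closing sections and the appendices of DIR. Our statements of their results therefore follow what their appendices prove, and our assumptions are the probabilistic facts used there.

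## 2. SPIKE AND SLAB MODELS

Let $\hat\sigma_n^2$ be an estimator of the error variance. The posterior is computed from the following working hierarchy, in which $\hat\sigma_n^2$ is treated as a constant:

$$
\begin{aligned}
(Y\mid\beta)&\sim N(X\beta,\hat\sigma_n^2I),\\
(\beta_k\mid M_\alpha)&\sim N(0,\gamma_k)\ \text{ independently for }k\in\alpha,\qquad \beta_k=0\ \text{ for }k\notin\alpha,\\
M_\alpha&\sim\pi.
\end{aligned}\tag{2}
$$

The hypervariances $\gamma_k$ and the probabilities $\pi(M_\alpha)$ are positive and do not depend on $n$. The prior $\pi$ need not have product form. Put

$$\hat\beta=X'Y/n,\qquad v=\hat\sigma_n^2/n,\qquad \xi_k=\hat\beta_k/v^{1/2},\qquad \phi(x;s)=s^{-1/2}e^{-x^2/(2s)}.$$

Thus $\phi(\cdot\,;s)$ is the $N(0,s)$ density up to an absolute constant.

**LEMMA 1.** *If $X'X=nI$ and $\hat\sigma_n^2>0$, then*

$$\pi(M_\alpha\mid Y)\ \propto\ \pi(M_\alpha)\prod_{k\in\alpha}B_k,\qquad B_k=\frac{\phi(\hat\beta_k;\gamma_k+v)}{\phi(\hat\beta_k;v)}. \tag{3}$$

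### 2.1. Assumptions

The errors need not be normal. We write the true coefficient vector as $\beta_0+\sigma n^{-1/2}b$, where $\beta_0,b\in\mathbb R^K$ are fixed and $\sigma^2\in(0,\infty)$ is the error variance. The usual setting is $b=0$, and the local asymptotic setting is $\beta_0=0$. We use two conditions.

**(C1)** $\hat\sigma_n^2\to_p\sigma^2$ and $n^{1/2}(\hat\beta-\beta_0)=O_p(1)$.

**(C2)** $n^{1/2}(\hat\beta-\beta_0)/\sigma\to_d b+Z$, where $Z\sim N(0,I)$.

Suppose the errors are independent with mean zero and variance $\sigma^2$, and are either identically distributed or have bounded fourth moments. Then (C1) holds for the residual variance estimator, and (C2) holds if also $\max_i\|x_i\|=o(n^{1/2})$; see Appendix B. Under (C1) the event $\hat\sigma_n^2=0$ has vanishing probability, and we disregard it.

## 3. ASYMPTOTICS FOR THE HIGHEST POSTERIOR MODEL

Let $\alpha_0=\{k:\beta_{k,0}\ne0\}$, so that $M_{\alpha_0}$ is the true model when $b=0$. In the terminology of Shao (1993), $M_\alpha$ belongs to Category II if $\alpha\supseteq\alpha_0$ and to Category I otherwise. Define

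$$R_{\alpha,\alpha'}=\frac{\pi(M_\alpha\mid Y)}{\pi(M_{\alpha'}\mid Y)},\qquad S_\alpha=\sum_{k\in\alpha}\beta_{k,0}^2 .$$

The case $b=0$ of the next result gives Theorem 2 of DIR, with the parts in the same order.

**THEOREM 1.** *Assume $X'X=nI$ with $K$ fixed, the hierarchy (2), and (C1). The set $\alpha_0$ may be empty or full.*

*(i) $\pi(M_{\alpha_0}\mid Y)\to_p1$. Hence $P\{\hat\alpha=\alpha_0\}\to1$ and $E|\hat\alpha\,\triangle\,\alpha_0|\to0$. When $b=0$, this is total risk consistency.*

*(ii) If $M_\alpha$ is in Category II and $M_{\alpha'}$ is in Category I, then $n^{-1}\log R_{\alpha,\alpha'}$ converges in probability to a positive constant.*

*(iii) For any two models,*

$$2v\log R_{\alpha,\alpha'}=S_\alpha-S_{\alpha'}+O_p(n^{-1/2}).$$

*In particular, $P\{R_{\alpha,\alpha'}>1\}\to1$ if $S_\alpha>S_{\alpha'}$.*

*(iv) Let $\alpha\neq\alpha'$ satisfy $\alpha\cap\alpha_0=\alpha'\cap\alpha_0$, as any two Category II models do. If $K_\alpha<K_{\alpha'}$, then $R_{\alpha,\alpha'}\to_p\infty$. If $K_\alpha=K_{\alpha'}$ and (C2) holds, then*

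$$2\log R_{\alpha,\alpha'}\to_d W=c+\sum_{k\in\alpha\setminus\alpha'}(b_k+Z_k)^2-\sum_{k\in\alpha'\setminus\alpha}(b_k+Z_k)^2, \tag{4}$$

*where*

$$c=2\log\frac{\pi(M_\alpha)}{\pi(M_{\alpha'})}-\sum_{k\in\alpha\setminus\alpha'}\log\gamma_k+\sum_{k\in\alpha'\setminus\alpha}\log\gamma_k .$$

*In that case $P\{R_{\alpha,\alpha'}>1\}$ and $P\{R_{\alpha,\alpha'}\ge1\}$ both tend to $P\{W>0\}\in(0,1)$. The limit is $1/2$ if $b=0$, $\pi$ is uniform, and $\gamma_1=\dots=\gamma_K$.*

**Remark 1.** Parts (iii) and (iv) cover every pair of distinct models except those with $S_\alpha=S_{\alpha'}$ and $\alpha\cap\alpha_0\ne\alpha'\cap\alpha_0$. For such a pair, $P\{R_{\alpha,\alpha'}>1\}\to1/2$ under (C1) and (C2) with $b=0$.

### 3.1. Local Asymptotics

Take $\beta_0=0$, so that the true coefficients are $\sigma n^{-1/2}b_k$. Then $\alpha_0=\emptyset$, and part (i) says that the posterior concentrates on the null model, even if every $b_k$ is nonzero. Part (iv) applies to every pair of distinct models. The smaller model is preferred with probability tending to one, and under (C2) models of equal size obey (4). This is the underfitting result in Theorem 3 of DIR, and it needs no separate proof.

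## 4. RESCALED SPIKE AND SLAB MODELS

The rescaled hierarchy (Ishwaran and Rao, 2005) replaces $Y$ in (2) by $Y^*=n^{1/2}Y/\hat\sigma_n$ and the working variance by $n$. In Lemma 1 this replaces $(\hat\beta_k,v)$ by $(\xi_k,1)$. We mark rescaled quantities with a star. Thus

$$B_k^*=\frac{\phi(\xi_k;\gamma_k+1)}{\phi(\xi_k;1)}=(1+\gamma_k)^{-1/2}e^{d_k\xi_k^2/2},\qquad d_k=\frac{\gamma_k}{1+\gamma_k}. \tag{5}$$

The next result gives Theorems 4 and 5 of DIR.

**THEOREM 2.** *Assume $X'X=nI$ with $K$ fixed, the hierarchy (2), and $\hat\sigma_n^2>0$.*

*(i) Suppose that $\pi$ includes the covariates independently, with probabilities $w_k\in(0,1)$. Then so does the posterior, with probabilities*

$$p_k=\frac{w_kB_k}{1-w_k+w_kB_k}.$$

*The median model $\{k:p_k\ge1/2\}$ is a highest posterior model, and it is the only one unless some $p_k=1/2$. The same holds after rescaling.*

*(ii) Under (C1), Theorem 1(ii) also holds for $R^*_{\alpha,\alpha'}$.*

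*(iii) Assume (C1) and (C2), and let $\alpha\ne\alpha'$ satisfy $\alpha\cap\alpha_0=\alpha'\cap\alpha_0$. Put $V_k=d_k(b_k+Z_k)^2-\log(1+\gamma_k)$. Whatever the sizes of the two models,*

$$2\log R^*_{\alpha,\alpha'}\to_d W^*=2\log\frac{\pi(M_\alpha)}{\pi(M_{\alpha'})}+\sum_{k\in\alpha\setminus\alpha'}V_k-\sum_{k\in\alpha'\setminus\alpha}V_k,$$

*and $P\{R^*_{\alpha,\alpha'}>1\}\to P\{W^*>0\}$.*

## 5. DISCUSSION

The saving comes from leaving the ratio (3) unsimplified. Merging its two exponentials produces the random shrinkage weights $\gamma_k/(\gamma_k+v)$ that run through the original proof. When the two are kept apart, the slab occurs only in the numerator, which converges by continuity. The two proofs differ as follows.

1. The evaluation of a multivariate marginal likelihood is replaced by the rule that independent normal variances add.
2. The expansion (A.1) of DIR is not needed. Neither are their two further expansions of the weighted squares, for zero and for nonzero coefficients.
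3. Consistency is proved in one step for all competing models, since each misclassified covariate contributes a factor tending to zero.
4. Parts (i)–(iii) use no central limit theorem.
5. Local coefficients, the null model, and the full model need no separate treatment.

The proof of Theorem 1 does not depend on conjugacy. Suppose the $k$th slab has a bounded, continuous, positive density $g_k$. The numerator in (3) becomes $\int g_k(\hat\beta_k+v^{1/2}z)e^{-z^2/2}\,dz$. By bounded convergence and continuous mapping, it tends in probability to an absolute constant times $g_k(\beta_{k,0})$. Theorem 1 therefore holds with the same proof, with $g_k(0)^{-2}$ in place of $\gamma_k$ in part (iv).

## REFERENCES

Aust, F., S. Pawel, & E.-J. Wagenmakers (2026) Extracting Bayesian evidence from frequentist p-values. arXiv:2607.12132.

Barbieri, M.M. & J.O. Berger (2004) Optimal predictive model selection. *Annals of Statistics* 32, 870–897.

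Chipman, H.A., E.D. Kolaczyk, & R.E. McCulloch (1997) Adaptive Bayesian wavelet shrinkage. *Journal of the American Statistical Association* 92, 1413–1421.

Clyde, M., H. DeSimone, & G. Parmigiani (1996) Prediction via orthogonalized model mixing. *Journal of the American Statistical Association* 91, 1197–1208.

Dey, T., H. Ishwaran, & J.S. Rao (2008) An in-depth look at highest posterior model selection. *Econometric Theory* 24, 377–403.

Fernández, C., E. Ley, & M.F.J. Steel (2001) Benchmark priors for Bayesian model averaging. *Journal of Econometrics* 100, 381–427.

Huang, X., J. Wang, & F. Liang (2016) A variational algorithm for Bayesian variable selection. arXiv:1602.07640.

Ishwaran, H. & J.S. Rao (2005) Spike and slab variable selection: Frequentist and Bayesian strategies. *Annals of Statistics* 33, 730–773.

Jeffreys, H. (1961) *Theory of Probability*, 3rd ed. Oxford University Press.

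Lindley, D.V. (1957) A statistical paradox. *Biometrika* 44, 187–192.

Papaspiliopoulos, O. & D. Rossell (2017) Bayesian block-diagonal variable selection and model averaging. *Biometrika* 104, 343–359.

Serfling, R.J. (1980) *Approximation Theorems of Mathematical Statistics*. Wiley.

Shang, Z. & M.K. Clayton (2011) Consistency of Bayesian linear model selection with a growing number of parameters. arXiv:1102.0826.

Shao, J. (1993) Linear model selection by cross-validation. *Journal of the American Statistical Association* 88, 486–494.

Wakefield, J. (2009) Bayes factors for genome-wide association studies: Comparison with P-values. *Genetic Epidemiology* 33, 79–86.

## APPENDIX A: Proofs

**Proof of Lemma 1.** Since $\|Y-X\beta\|^2=\|Y-X\hat\beta\|^2+n\|\hat\beta-\beta\|^2$, the working likelihood is proportional to that of one observation $\hat\beta\sim N(\beta,vI)$. Under $M_\alpha$, such an observation has independent centered normal coordinates, with variance $\gamma_k+v$ for $k\in\alpha$ and $v$ otherwise. Dividing their joint density by $\prod_{k=1}^K\phi(\hat\beta_k;v)$, which is free of $\alpha$, gives (3). ∎

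**Proof of Theorem 1.** Write $B_k=A_kv^{1/2}e^{\xi_k^2/2}$, where $A_k$ is the numerator in (3). By (C1), $A_k\to_p\phi(\beta_{k,0};\gamma_k)>0$, and so

$$2v\log B_k=\hat\beta_k^2+v\log(vA_k^2)=\beta_{k,0}^2+O_p(n^{-1/2})\qquad\text{for all }k, \tag{6}$$

$$2\log B_k-\log v=\xi_k^2+2\log A_k=O_p(1)\qquad\text{for }k\notin\alpha_0. \tag{7}$$

By Lemma 1, $R_{\alpha,\alpha'}$ is the prior odds times $\prod_{k\in\alpha\setminus\alpha'}B_k\prod_{k\in\alpha'\setminus\alpha}B_k^{-1}$.

(i) By (6), $B_k^{-1}\to_p0$ for $k\in\alpha_0$. By (7), $B_k\to_p0$ for $k\notin\alpha_0$. Hence $R_{\alpha,\alpha_0}\to_p0$ for each of the finitely many $\alpha\ne\alpha_0$, so $\pi(M_{\alpha_0}\mid Y)\to_p1$. The risk statement follows because $|\hat\alpha\,\triangle\,\alpha_0|\le K$.

(iii) Sum (6) over $\alpha$ and subtract its sum over $\alpha'$. The prior odds contribute $O_p(n^{-1})$.

(ii) Divide (iii) by $2\hat\sigma_n^2$. The limit is $\sum_{k\in\alpha_0\setminus\alpha'}\beta_{k,0}^2/(2\sigma^2)>0$.

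(iv) Only indices outside $\alpha_0$ occur in the odds, so (7) gives

$$2\log R_{\alpha,\alpha'}=(K_\alpha-K_{\alpha'})\log v+O_p(1).$$

This proves the first claim. For equal sizes, $\log v$ cancels. Under (C2), the variables $\xi_k^2+2\log A_k$, $k\notin\alpha_0$, converge jointly in distribution to $(b_k+Z_k)^2-\log\gamma_k$, which gives (4).

The two sums in (4) are independent, possibly noncentral, $\chi^2_m$ variables with $m=|\alpha\setminus\alpha'|\ge1$. Hence $W$ has no atoms and has support $\mathbb R$, so the probabilities converge to a limit in $(0,1)$. When $b=0$ and $c=0$, $W$ is symmetric and the limit is $1/2$. ∎

**Proof of Remark 1.** By the first equality in (6), the variables $n^{1/2}(2v\log B_k-\beta_{k,0}^2)$ converge jointly in distribution to $2\sigma\beta_{k,0}Z_k$. Since $S_\alpha=S_{\alpha'}$, it follows that $2n^{1/2}v\log R_{\alpha,\alpha'}$ has a centered normal limit with variance $4\sigma^2\sum_{k\in\alpha\triangle\alpha'}\beta_{k,0}^2>0$. ∎

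**Proof of Theorem 2.** (i) By Lemma 1, the posterior is proportional to $\prod_{k\in\alpha}w_kB_k\prod_{k\notin\alpha}(1-w_k)$. It therefore equals $\prod_{k\in\alpha}p_k\prod_{k\notin\alpha}(1-p_k)$, which is maximized by choosing the larger factor for each $k$. The same argument applies to $B_k^*$.

(ii) By (5), $2v\log B_k^*\to_p d_k\beta_{k,0}^2$. Hence $n^{-1}\log R^*_{\alpha,\alpha'}\to_p\sum_{k\in\alpha_0\setminus\alpha'}d_k\beta_{k,0}^2/(2\sigma^2)>0$.

(iii) By (5), the variables $2\log B_k^*$, $k\notin\alpha_0$, converge jointly in distribution to $V_k$. These limits are independent and have no atoms, so $W^*$ has none. ∎

## APPENDIX B: Verification of the Assumptions

For completeness we record the standard least squares facts behind (C1) and (C2).

**LEMMA 2.** *Let $X'X=nI$ with $K$ fixed, and let $\hat\sigma_n^2=\|Y-X\hat\beta\|^2/(n-K)$. Suppose the $\varepsilon_i$ are independent with mean zero and variance $\sigma^2$, and that*

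$$\tau(L)=\sup_iE\big(\varepsilon_i^2\,1\{|\varepsilon_i|>L\}\big)\to0\qquad\text{as }L\to\infty.$$

*Then (C1) holds. If also $\max_{i\le n}\|x_i\|=o(n^{1/2})$, then (C2) holds.*

The condition on $\tau$ holds for identically distributed errors, by dominated convergence. It also holds if $E\varepsilon_i^4\le M$ for all $i$, because then $\tau(L)\le M/L^2$.

**Proof.** Let $U=n^{-1/2}X'\varepsilon$. Then $E\|U\|^2=K\sigma^2$, so $U=O_p(1)$, and

$$n^{1/2}(\hat\beta-\beta_0)=\sigma b+U,\qquad (n-K)\hat\sigma_n^2=\|\varepsilon\|^2-\|U\|^2 .$$

Splitting each $\varepsilon_i^2$ according to whether $|\varepsilon_i|\le L$ gives

$$E\big|n^{-1}\|\varepsilon\|^2-\sigma^2\big|\le L^2n^{-1/2}+2\tau(L).$$

Letting $n\to\infty$ and then $L\to\infty$ proves (C1).

For (C2) we use Lindeberg's theorem (Serfling, 1980, Sect. 1.9). It states that if, for each $n$, the variables $\eta_{n,i}$ are independent and centered with total variance $\sigma^2$, and if $\sum_iE(\eta_{n,i}^2\,1\{|\eta_{n,i}|>\delta\})\to0$ for every $\delta>0$, then $\sum_i\eta_{n,i}\to_dN(0,\sigma^2)$.

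Fix a unit vector $t$ and put $a_i=n^{-1/2}t'x_i$. Then $t'U=\sum_ia_i\varepsilon_i$, with $\sum_ia_i^2=1$ and $\max_i|a_i|\to0$. The Lindeberg sum for $\eta_{n,i}=a_i\varepsilon_i$ is at most $\tau(\delta/\max_i|a_i|)\to0$. By the Cramér–Wold device, $U\to_dN(0,\sigma^2I)$, which is (C2). ∎
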